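\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\RR{{\mathbb{R}}}
\def\PP{{\mathsf{P}}}
\def\EE{{\mathsf{E}}}
\def\FF{{\mathcal{F}}}
\def\bigorder{{\mathcal{O}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{On the Typicality of Linear LDPC Codes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density evolution (DE) for low-density parity-check (LDPC) codes on a
non-symmetric binary-input memoryless channel has two forms, one for
linear codes and one for the coset code ensemble. Wang, Kulkarni, and
Poor showed that, for a fixed channel, fixed variable node degrees, and
a bounded number of iterations, the two approach each other
exponentially fast when all check node degrees are increased by
$\Delta$. This paper derives their theorem from one scalar inequality.
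The proof gives explicit constants in the bounded Lipschitz distance
and covers all iterations at once. A separate short argument gives the
bound $\bigorder(\Delta^{l-1}2^{-\Delta})$ at each fixed iteration $l$
for fractional linear test functions, uniformly over all channels.
\end{abstract}

\section{Introduction}

The belief propagation (BP) decoding of long low-density parity-check
(LDPC) codes \cite{Gallager} is analyzed by density evolution (DE)
\cite{RU}. On a non-symmetric channel the performance depends on the
codeword, and there are two ways to deal with this. One may average over
all cosets of the code, which symmetrizes the channel \cite{KMM,HSMP}.
Or one may keep the linear code and average over its codewords, which
leads to the generalized DE of \cite{WKPjournal}.

Simulations in \cite{HSMP} found almost no difference between the two
schemes. The typicality theorem of Wang, Kulkarni, and Poor
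\cite[Theorem~1]{WKP}, also treated in \cite[Section~VII]{WKPjournal},
states that their evolved densities approach each other exponentially
fast as the check node degrees grow. The proof in \cite{WKP} rescales
the check node output and takes its Fourier transform on
$\mathsf{GF}(2)\times\RR^+$. It estimates the transform by a
decomposition into binary asymmetric channels and Taylor expansions,
and then passes through the iterations by continuity.

This paper proves the theorem without any of these steps. It follows
the single number $\EE\tanh(|m|/2)$, where $m$ is a message. The
function $\tanh(|m|/2)$ is multiplicative at check nodes and
subadditive at variable nodes, and neither property requires symmetry.
The resulting bound does not depend on the number of iterations. The
proof also shows that, on a fixed noisy channel, typicality already
follows from the loss of information at large check nodes. We therefore
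add a second theorem, not needed for the first, which shows that
typicality persists over a bounded number of iterations when there is
no such loss.

Following one expectation through BP is a known method. It was used by
Burshtein and Miller \cite{BM} and developed further in
\cite{WKPbounds}. Closest to our main proof is the work of Hsu and
Anastasopoulos \cite{HA}, who use the same quantity $\EE\tanh(|m|/2)$
to bound the error probability on symmetric channels. That large check
nodes erase their inputs is observed in \cite[Remark~1]{WKP}, but it is
not used there to prove the theorem. Our second theorem uses the
standard product rule for moments of $\tanh(m/2)$, as in
\cite[Proposition~6]{KYMP}. Other distances in this coordinate have
been used for symmetric densities in \cite{KYMP,KRU}.

\section{Formulation}

\subsection{Code Ensembles}

A coset code is the solution set of $\mathbf{Hx}=\mathbf{s}$ over
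$\mathsf{GF}(2)$. The matrix $\mathbf H$ comes from the usual random
bipartite graph \cite{RU} with edge degree polynomials
\[
\lambda(z)=\sum_k\lambda_kz^{k-1},\qquad \rho(z)=\sum_k\rho_kz^{k-1}.
\]
These have finite degree and nonnegative coefficients summing to one.
The linear ensemble has $\mathbf s=\mathbf 0$, and the coset ensemble
has $\mathbf s$ uniform. Increasing every check node degree by
$\Delta\geq1$ replaces $\rho$ by $\rho_\Delta(z):=z^\Delta\rho(z)$.

\subsection{The Node Operations}

When the transmitted bit is $x$, the channel message is the
log-likelihood ratio (LLR) $m=\ln\frac{\PP(y|x)}{\PP(y|\bar x)}$, and
its law is denoted by $P^{(0)}(x)$. Messages take values in
$(-\infty,+\infty]$. A ``density'' is any probability measure on this
set, so atoms at $0$ and $+\infty$ are allowed.

A variable node adds its inputs, and a check node multiplies their
values of $\tanh(m/2)$. For independent inputs with densities $P$ and
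$P'$, the output densities are written $P\otimes P'$ and
$P\boxtimes P'$, respectively. Both operations extend bilinearly to
finite signed measures. Put
\[
\lambda[\mu]:=\sum_k\lambda_k\,\mu^{\otimes(k-1)},\qquad
\rho[\mu]:=\sum_k\rho_k\,\mu^{\boxtimes(k-1)}.
\]
In the notation of \cite{WKP}, $\rho[\mu]$ is
$\Gamma^{-1}(\rho(\Gamma(\mu)))$.

\subsection{The Two Density Evolutions}

Write $\avg{P}:=\frac12(P(0)+P(1))$ and
$N^{(l)}:=\frac12(P^{(l)}(0)-P^{(l)}(1))$. For degrees $(\lambda,\rho)$
with $\rho(0)=0$, the generalized DE for linear codes is defined by
\begin{align}
P^{(l)}(x)&=P^{(0)}(x)\otimes\lambda[Q^{(l-1)}(x)],\label{eq:P}\\
Q^{(l)}(x)&=\rho[\avg{P^{(l)}}]+(-1)^x\rho[N^{(l)}].\label{eq:Q}
\end{align}
Each $Q^{(l)}(x)$ is a probability measure, since expanding the powers
gives, for $k\geq1$,
\begin{equation}
\avg{P}^{\boxtimes k}+(-1)^xN^{\boxtimes k}
=2^{1-k}\sum_{x_1\oplus\cdots\oplus x_k=x}
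P(x_1)\boxtimes\cdots\boxtimes P(x_k).\label{eq:parity}
\end{equation}
The DE for the coset ensemble starts from
$P^{(0)}_{coset}=\avg{P^{(0)}}$ and is defined by
\begin{equation}
P^{(l)}_{coset}=\avg{P^{(0)}}\otimes\lambda[Q^{(l-1)}_{coset}],\qquad
Q^{(l)}_{coset}=\rho[P^{(l)}_{coset}].\label{eq:coset}
\end{equation}
Thus (\ref{eq:coset}) is the special case of
(\ref{eq:P})--(\ref{eq:Q}) in which both initial densities equal
$\avg{P^{(0)}}$.

The error probabilities $p^{(l)}_{e,linear}$ and $p^{(l)}_{e,coset}$
are the values of $\PP(m<0)+\frac12\PP(m=0)$ under $\avg{P^{(l)}}$ and
$P^{(l)}_{coset}$, respectively.

\section{Typicality of Linear LDPC Codes}

The theorem of \cite{WKP} concerns a fixed channel and the degrees
$(\lambda,\rho_\Delta)$. It asserts that for every $l_0$, the densities
$\avg{P^{(l)}}$ and $P^{(l)}_{coset}$ with $l\leq l_0$ agree in
distribution in the limit $\Delta\to\infty$, with rate
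$\bigorder(c^\Delta)$ for some $c<1$. That statement does not name a
metric for the rate. We use the bounded Lipschitz distance, a standard
metric for convergence in distribution \cite[Section~11.3]{Dudley}:
\[
d(P,P'):=\sup_f\left|\int f\,dP-\int f\,dP'\right|.
\]
Here $f$ ranges over all functions $(-\infty,+\infty]\to[-1,1]$ that
are $1$-Lipschitz on $\RR$. No continuity at $+\infty$ is required.
Define also
\[
h(m):=\tanh\frac{|m|}{2},\qquad A(P):=\int h\,dP.
\]

\begin{theorem}\label{thm:main}
Fix a binary-input memoryless channel and finite-degree polynomials
$\lambda$ and $\rho$. Run both evolutions with degrees
$(\lambda,\rho_\Delta)$, and let $\theta:=A(\avg{P^{(0)}})$. If
$\theta=1$, then $\avg{P^{(l)}}=P^{(l)}_{coset}$ for all $l$ and
$\Delta$. If $\theta<1$, fix any $c\in(\theta,1)$. Then
\[
\sup_{l\geq0}\,d\left(\avg{P^{(l)}},P^{(l)}_{coset}\right)
\leq6\lambda'(1)\,c^\Delta
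\]
as soon as $\Delta$ is so large that $\theta+\lambda'(1)c^\Delta\leq c$.
In either case both densities converge in distribution to the same limit
as $\Delta\to\infty$.
\end{theorem}

\begin{corollary}[Thresholds on Z-Channels]\label{cor:z}
For fixed $\lambda$ and $\rho$, let $p^*_{linear}$ and $p^*_{coset}$ be
the suprema of the z-channel crossover probabilities $p\in[0,1]$ for
which the respective error probabilities, with degrees
$(\lambda,\rho_\Delta)$, tend to zero as $l\to\infty$. Then
$|p^*_{linear}-p^*_{coset}|\to0$ as $\Delta\to\infty$. In fact, both
thresholds tend to zero.
\end{corollary}

This recovers \cite[Corollary~1]{WKP} and is proved in
Appendix~\ref{app:z}. The following proof uses nothing from the
appendices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\theta=1$, the channel message is $+\infty$ almost surely, and so is
every variable node output in both evolutions. Assume that $\theta<1$.

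The function $h$ is even. On $[0,\infty]$ it is increasing and concave,
with $h(0)=0$ and $h(2)=\tanh1>2/3$. Hence
\begin{equation}
h(m+s)\leq h(m)+h(s),\qquad \min(2,|s|)\leq3h(s).\label{eq:h}
\end{equation}

Let $a_l:=A(\avg{P^{(l)}})$. For $l\geq1$, choose $x$ uniformly in
(\ref{eq:P}). This represents $\avg{P^{(l)}}$ as the law of $M+S$, where
$M\sim\avg{P^{(0)}}$ is the channel message and $S$ is the sum of the
incoming check node messages. (We do not need $M$ and $S$ to be
independent.) The number of terms in $S$ has mean $\lambda'(1)$, and
given this number, each term has law
$\avg{Q^{(l-1)}}=\rho_\Delta[\avg{P^{(l-1)}}]$. Since $h$ is subadditive,
and multiplicative at check nodes,
\begin{equation}
\EE h(S)\leq\lambda'(1)\,\rho_\Delta(a_{l-1})
\leq\lambda'(1)\,a_{l-1}^\Delta.\label{eq:key}
\end{equation}
Now $a_0=\theta\leq c$, and $a_{l-1}\leq c$ implies
\[
a_l\leq\EE h(M)+\EE h(S)\leq\theta+\lambda'(1)c^\Delta\leq c.
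\]
So $a_l\leq c$ for all $l$. By (\ref{eq:h}) and (\ref{eq:key}), every
test function $f$ in the definition of $d$ satisfies
\[
|\EE f(M+S)-\EE f(M)|\leq\EE\min(2,|S|)\leq3\,\EE h(S)
\leq3\lambda'(1)c^\Delta.
\]
That is, $d(\avg{P^{(l)}},\avg{P^{(0)}})\leq3\lambda'(1)c^\Delta$. The
coset evolution is a special case of (\ref{eq:P})--(\ref{eq:Q}) with the
same $\avg{P^{(0)}}$, so $P^{(l)}_{coset}$ obeys the same bound. The
triangle inequality completes the proof.
\end{proof}

\noindent{\it Remark 1:} By (\ref{eq:h}), each of $Q^{(l)}(0)$,
$Q^{(l)}(1)$, and $Q^{(l)}_{coset}$ is within distance $6c^\Delta$ of
the point mass $\delta_0$, because its value of $A$ is at most
$2c^\Delta$. Hence the check node densities also approach one another
exponentially fast. In \cite[Remark~1]{WKP}, this erasure effect is
assigned the rate $\bigorder(\Delta^{-1})$. That rate is computed for
the Fourier transform of the rescaled variable
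$\Delta^{-1}\ln\coth|m/2|$. The message $m$ itself is erased
exponentially fast.

\medskip
\noindent{\it Remark 2:} The same remark in \cite{WKP} raises the
question of whether the two ensembles are close only when decoding has
become useless. Erasure can be avoided by letting the channel improve
with $\Delta$. For example, the z-channel with $p=1/\Delta$ has
$\theta=1-1/\Delta$, so that
$A(\avg{Q^{(0)}})=\rho_\Delta(1-1/\Delta)\to1/e$. The next theorem
covers such cases, since its bound does not involve the channel.

\medskip
Regard densities as measures in the variable $t=\tanh(m/2)$. Let $\FF$
be the set of real fractional linear functions
$f(t)=(\alpha t+\beta)/(1+bt)$, with $|b|<1$, that map $[-1,1]$ into
itself. For a finite signed measure $\mu$, put
$\|\mu\|:=\sup_{f\in\FF}|\int f\,d\mu|$.

\begin{theorem}\label{thm:uniform}
For every binary-input memoryless channel, all finite-degree
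$(\lambda,\rho)$ with $\rho(0)=0$, and every $l\geq1$,
\begin{equation}
\left\|\avg{P^{(l)}}-P^{(l)}_{coset}\right\|
\leq2\lambda'(1)\,\rho(\tfrac12)
\sum_{i=0}^{l-1}\bigl(\lambda'(1)\rho'(1)\bigr)^i.\label{eq:uniform}
\end{equation}
For the degrees $(\lambda,\rho_\Delta)$, with $\lambda$, $\rho$, and $l$
fixed, this bound is $\bigorder(\Delta^{l-1}2^{-\Delta})$. In that
setting, $\int g\,d(\avg{P^{(l)}}-P^{(l)}_{coset})\to0$ as
$\Delta\to\infty$, uniformly over all channels, for every continuous
function $g$ on $[-1,1]$.
\end{theorem}

The proof is given in Appendix~\ref{app:uniform} and does not use
Theorem~\ref{thm:main}.

\section{Conclusions}

The typicality theorem of \cite{WKP}, including its exponential rate,
follows from the scalar inequality (\ref{eq:key}). For a fixed channel,
no bound on the number of iterations is needed. For a bounded number of
iterations, the convergence is also uniform over channels, with an
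exponential rate for fractional linear test functions. These are
statements about evolved densities. The close agreement of the
thresholds at moderate degrees, found numerically in \cite{WKP}, is not
derived here.

\appendix

\section{Proof of Corollary~\ref{cor:z}}\label{app:z}

We first recall why the evolved messages are true LLRs, which is the
standard exactness of BP on trees. Consider a channel with uniform input
$X$ and output $Y$, and put $\sigma:=(-1)^X$ and $U:=\EE[\sigma|Y]$. Its
message $m$ satisfies
\begin{equation}
\tanh(m/2)=\sigma U.\label{eq:posterior}
\end{equation}
Call the conditional laws of $m$ given $X=0$ and $X=1$ an \emph{LLR
pair}.

The recursion (\ref{eq:P})--(\ref{eq:Q}) preserves LLR pairs. Indeed,
for independent copies $(\sigma_i,Y_i)$ we have
$\EE[\prod_i\sigma_i\,|\,Y_1,\ldots,Y_k]=\prod_iU_i$, so
(\ref{eq:parity}) is the LLR pair for the parity of $k$ bits. At a
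variable node, the LLRs of conditionally independent observations add.
A mixture over degrees is obtained by including the random degree in the
output. The coset evolution is covered too: its initial pair is that of
the channel which transmits $X\oplus B$ and also reveals the independent
uniform bit $B$.

Given $Y$, deciding by the sign of $U$ errs with probability
$(1-|U|)/2$. Hence, in either evolution, the error probability at
iteration $l$ is $(1-a_l)/2$; compare \cite[Lemma~3]{HA}. The z-channel
has initial error probability $p/2$, so $\theta=1-p$.

Fix $\epsilon\in(0,1)$, set $c=1-\epsilon/2$, and let $\Delta$ be so
large that $\lambda'(1)c^\Delta\leq\epsilon/2$. For every
$p\geq\epsilon$ we have $\theta+\lambda'(1)c^\Delta\leq c$, so the proof
of Theorem~\ref{thm:main} gives $a_l\leq c$ for all $l$. Both error
probabilities thus stay at least $\epsilon/4$, and both thresholds lie
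in $[0,\epsilon]$.\qed

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\noindent{\it The node operations do not increase the norm.} Fix one
input of a node at the value $s\in(-1,1]$ of $\tanh(m/2)$. A check node
then acts on the other input by $t\mapsto st$. A variable node acts by
$t\mapsto(s+t)/(1+st)$, which is the constant $1$ if $s=1$. These maps
belong to $\FF$, and $\FF$ is closed under composition. Averaging over
$s$ gives $\|\mu\otimes P\|\leq\|\mu\|$ and
$\|\mu\boxtimes P\|\leq\|\mu\|$ for every density $P$. Replacing the
inputs one at a time, we obtain, for densities $P$ and $P'$,
\begin{equation}
\|\lambda[P]-\lambda[P']\|\leq\lambda'(1)\|P-P'\|,\quad
\|\rho[P]-\rho[P']\|\leq\rho'(1)\|P-P'\|.\label{eq:lip}
\end{equation}

\noindent{\it The asymmetric term is small.} Represent the pair
$(P^{(l)}(0),P^{(l)}(1))$ as in (\ref{eq:posterior}). The moments of
$N^{(l)}$ are
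\[
n_j:=\int t^j\,dN^{(l)}=\EE[\sigma(\sigma U)^j]=
\begin{cases}
\EE U^j,&j\text{ odd},\\
\EE U^{j+1},&j\text{ even}.
\end{cases}
\]
Since $\EE U=0$ and $|U|\leq1$, the positive and negative parts of $U$
satisfy $\EE U^+=\EE U^-\leq\frac12$. Every odd power of $U$ lies
between $-U^-$ and $U^+$, so $|n_j|\leq\frac12$. Moments multiply under
$\boxtimes$. Therefore $\rho[N^{(l)}]$ has total mass $\rho(0)=0$, and
its $j$th moment $\rho(n_j)$ has absolute value at most
$\rho(\frac12)$.

Each $f\in\FF$ has the expansion $f(t)=\beta+\sum_{j\geq1}c_jt^j$ with
$c_j=(\alpha-\beta b)(-b)^{j-1}$, which converges uniformly on $[-1,1]$.
At one of the endpoints $t_0=\pm1$, the terms $c_jt_0^j$ all have the
same sign. Thus $\sum_{j\geq1}|c_j|=|f(t_0)-f(0)|\leq2$, and termwise
integration gives
\begin{equation}
\|\rho[N^{(l)}]\|\leq2\rho(\tfrac12).\label{eq:small}
\end{equation}

\noindent{\it Iteration.} Let
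$e_l:=\|\avg{P^{(l)}}-P^{(l)}_{coset}\|$, so that $e_0=0$. By
(\ref{eq:P}) and (\ref{eq:coset}),
\[
\avg{P^{(l)}}-P^{(l)}_{coset}=\frac12\sum_{x=0,1}P^{(0)}(x)\otimes
\left(\lambda[Q^{(l-1)}(x)]-\lambda[Q^{(l-1)}_{coset}]\right).
\]
Hence (\ref{eq:Q}), (\ref{eq:lip}), and (\ref{eq:small}) give
\[
e_l\leq\lambda'(1)\left(\rho'(1)\,e_{l-1}+2\rho(\tfrac12)\right),
\]
which proves (\ref{eq:uniform}). The rate follows from
$\rho_\Delta(\frac12)\leq2^{-\Delta}$ and
$\rho_\Delta'(1)=\Delta+\rho'(1)$.

Finally, suppose the last assertion fails for some $g$ along a sequence
of channels with $\Delta\to\infty$. Since $[-1,1]$ is compact, there is
a subsequence along which both densities converge weakly, to limits that
give $g$ different integrals. By (\ref{eq:uniform}), the limits agree on
$\FF$, which contains $(1-|b|)\,t/(1+bt)$ for every $|b|<1$. Dividing by
$1-|b|$ and expanding in powers of $b$ shows that the limits have the
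same moments. They are therefore equal, a contradiction.\qed

\begin{thebibliography}{99}

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press,
Cambridge, MA, 1963.

\bibitem{RU}
T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density
parity-check codes under message-passing decoding,'' \emph{IEEE Trans.
Inform. Theory}, vol.~47, no.~2, pp.~599--618, 2001.

\bibitem{KMM}
A.~Kav\v{c}i\'{c}, X.~Ma, and M.~Mitzenmacher, ``Binary intersymbol
interference channels: Gallager codes, density evolution, and code
performance bounds,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, no.~7,
pp.~1636--1652, 2003.

\bibitem{HSMP}
J.~Hou, P.~H. Siegel, L.~B. Milstein, and H.~D. Pfister,
``Capacity-approaching bandwidth-efficient coded modulation schemes
based on low-density parity-check codes,'' \emph{IEEE Trans. Inform.
Theory}, vol.~49, no.~9, pp.~2141--2155, 2003.

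\bibitem{WKPjournal}
C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor, ``Density evolution for
asymmetric memoryless channels,'' \emph{IEEE Trans. Inform. Theory},
vol.~51, no.~12, 2005. arXiv:cs/0509014.

\bibitem{WKP}
C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor, ``On the typicality of the
linear code among the LDPC coset code ensemble,'' in \emph{Proc. 39th
Conf. Inform. Sciences and Systems}, Baltimore, MD, 2005.
arXiv:cs/0502084.

\bibitem{BM}
D.~Burshtein and G.~Miller, ``Bounds on the performance of belief
propagation decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~48,
no.~1, pp.~112--122, 2002.

\bibitem{WKPbounds}
C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor, ``Finite-dimensional bounds
on $\mathbb{Z}_m$ and binary LDPC codes with belief propagation
decoders,'' arXiv:cs/0610052, 2006.

\bibitem{HA}
C.-H. Hsu and A.~Anastasopoulos, ``Iterative decoding performance bounds
for LDPC codes on noisy channels,'' arXiv:cs/0607020, 2006.

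\bibitem{KYMP}
S.~Kumar, A.~J. Young, N.~Macris, and H.~D. Pfister, ``Threshold
saturation for spatially-coupled LDPC and LDGM codes on BMS channels,''
arXiv:1309.7543, 2013.

\bibitem{KRU}
S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles
universally achieve capacity under belief propagation,''
arXiv:1201.2999, 2012.

\bibitem{Dudley}
R.~M. Dudley, \emph{Real Analysis and Probability}. Cambridge University
Press, 2002.

\end{thebibliography}

\end{document}
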